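\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\def\mn{(\mu,\nu)}
\def\PP{\mathcal{P}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\def\ff{\mathbb{F}}
\def\dd{\mathsf{d}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\Leb{\mathrm{Leb}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Fourier Discrepancies Dominate Optimal Transport on All Finite Graphs and Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the Fourier Discrepancy $\ff_s$ of any order $s\ge1$ controls the Wasserstein distance through the inequality $W_s\le Cs\,\ff_s^{1/s}$.
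The constant $C$ is the same for all probability measures on all finite graphs and compact manifolds: it does not depend on the resolution, the dimension, or the curvature.
On a manifold, when one of the measures is uniform, the same bound holds for $W_{2s}$.
As a consequence, we find the optimal tail of the transport distance of a stationary point process in terms of its structure factor alone.
Finally, we show that the weights, the orders, and the growth in $s$ of our bounds are tight.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{etrics} built on the Fourier Transform come from kinetic theory \cite{gtw,ct}, and they have been put forward as a cheap substitute for the Wasserstein distances \cite{acgtv}.
The Fourier Discrepancy Function of Auricchio, Codegoni, Gualandi, and Zambon \cite{acgz} is a metric of this kind. Its square is an explicit quadratic form, in which each Fourier coefficient is divided by its frequency.
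Its appeal rests on the claim that it sees the geometry of the space, as optimal transport does.
However, the constants in the comparisons of \cite{acgtv,acgz} degenerate as the grid is refined.
It is therefore natural to ask which transport costs are controlled by such a quadratic form, on which spaces, and with which constants.

For the discrepancy of order one, the answer is known.
It dominates $W_1$ by duality (see, e.g., \cite{bl}), and Peyre \cite{peyre} proved that it dominates $W_2/2$ when one measure is uniform.
For higher orders, Ledoux \cite{ledoux} replaced the quadratic form by a dual Sobolev norm that is no longer Hilbertian.
From this, Borda and Cuenin \cite{bc} derived Fourier bounds for every $W_p$. They contain a smoothing error that depends on the dimension and on the curvature, and for $p>1$ they need a lower bound on one density.
Following Steinerberger \cite{stein}, Mukherjee \cite{muk} bounded $W_p$ between the two signs of a sum of eigenfunctions in terms of the frequencies that occur in it, with a constant that depends on the manifold.
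The results closest in form to ours bound $W_s^s$ by the Zolotarev distance of order $s$. They are due to Rio \cite{rio} on the line and to Bo{\l}botowski and Bouchitt\'e \cite{bb} on $\RR^d$ for $s=2$.

In this paper, we give an answer that is the same on every space.
To a cost $c$ we attach the discrepancy $\ff_c$ that weights each Fourier coefficient by the cost of its wavelength.
If $c$ grows at least linearly and at most polynomially, we show that $\ff_c$ dominates the transport cost for $c$. If one measure is bounded below, $\ff_c^2$ dominates the transport cost for $c^2$.
There is no smoothing error, and the constants depend only on the growth of $c$.
In this sense, the bounds are universal, like those between eigenvalues and distances of sets in \cite{cgy}.

Since the constants do not see the size of the space, the bounds pass to infinite volume.
For a stationary point process in $\RR^d$, second-order information was known to give a transport to the Lebesgue measure with finite second moment \cite{lry,hl}. It was also known to give matchings with tail $R^{-d/2}$, which hyperuniformity improves at best to $R^{-(d+1)/2}$ \cite{hpps,lry}.
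Higher moments were obtained under further assumptions on the process \cite{bdg}.
We obtain the tail $R^{-d}$ for every bounded structure factor in dimension $d\ge3$, and the tail $R^{-d-\alpha}$ for hyperuniformity index $\alpha$, whenever $d+\alpha>2$.

In Section \ref{sec:setting}, we fix the spaces and the costs.
Then, in Section \ref{sec:main}, we state and prove the main theorem, and we apply it to discrete measures and to random measures.
Finally, in Section \ref{sec:tight}, we show that the results are tight.

\section{Spaces and Costs for Probability Measures}
\label{sec:setting}

\subsection{The Fourier Transform on manifolds and graphs}

Throughout the paper, a \emph{space} $(X,\dd,m)$ is one of the following objects.
\begin{itemize}
\item A compact connected Riemannian manifold without boundary, with its geodesic distance $\dd$ and a probability measure $m$ with smooth positive density.
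\item A finite connected metric graph, whose edges are intervals, with its path distance $\dd$ and a probability measure $m$ whose density is a positive constant on each edge.
\end{itemize}
Discrete graphs are treated in Subsection \ref{sec:discrete}.
We write $\PP(X)$ for the probability measures on $X$ and $\|\cdot\|$ for the norm of $L^2(m)$. Densities are taken with respect to $m$.

Let $L\ge0$ be the self-adjoint operator of the form $\int|\nabla f|^2dm$ on $H^1(X)$.
It has an orthonormal basis of eigenfunctions $e_0=1,e_1,\dots$, with eigenvalues $\xi_k^2$, where $0=\xi_0<\xi_1\le\dots$ are the \emph{frequencies}.

\begin{definition}
The Fourier Transform of $\mu\in\PP(X)$ is the sequence $\hat\mu_k:=\int \overline{e_k}\,d\mu$.
\end{definition}

\begin{remark}
\label{rmk:facts}
Our proof uses only the following standard facts about a space.
Lipschitz functions belong to $H^1$ and obey the product and chain rules. Their gradient is bounded by their Lipschitz constant, and it vanishes almost everywhere on each level set.
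For $\mu\in\PP(X)$, the heat flow $e^{-tL}\mu$ is a probability density that tends weakly to $\mu$ as $t\to0$.
In the Lipschitz norm, it is a smooth function of $t>0$ and tends to $1$ exponentially fast as $t\to\infty$.
\end{remark}

\subsection{Transport costs}

Let $\Pi\mn$ be the set of couplings of $\mu,\nu\in\PP(X)$. For a continuous $\omega:[0,\infty)\to[0,\infty)$, we set
\[
\TT_\omega\mn:=\min_{\gamma\in\Pi\mn}\int\omega(\dd(x,y))\,d\gamma(x,y).
\]
The choice $\omega(r)=r^s$ gives $W_s^s$.
The functional $\TT_\omega$ is weakly continuous, and Kantorovich duality \cite[Theorem 5.10]{villani} gives
\begin{equation}
\label{eq:dual}
\TT_\omega\mn=\sup\Big\{\int\phi\,d\mu-\int\psi\,d\nu\Big\}.
\end{equation}
Here $\phi$ and $\psi$ are continuous and $\phi(x)-\psi(y)\le\omega(\dd(x,y))$ for all $x,y$. By adding a small constant to $\psi$, we may require this inequality to be strict.

\begin{definition}
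For $p\ge1$, we denote by $\CC_p$ the set of functions $c:[0,\infty)\to[0,\infty)$ that vanish exactly at $0$ and satisfy
\begin{equation}
\label{eq:growth}
\alpha\,c(r)\le c(\alpha r)\le\alpha^p\,c(r),\qquad \alpha\ge1,\ r\ge0.
\end{equation}
\end{definition}

Such a function is increasing and locally Lipschitz, and $c'(r)\le p\,c(r)/r$.
Both $\CC_p$ and $\{c^2:c\in\CC_p\}$ are closed under positive linear combinations.
The class $\CC_p$ contains the powers $r^s$ with $1\le s\le p$, and the functions
\begin{equation}
\label{eq:cR}
c_R(r):=\min\{r/R,(r/R)^p\},\qquad R>0.
\end{equation}

\section{The Fourier Discrepancy of a Cost}
\label{sec:main}

In this section, we define a discrepancy for each cost and we state the main theorem.
We prove it by means of two estimates for the heat flow.
Then, we turn to discrete measures and to random measures.

\begin{definition}
\label{def:F}
The Fourier Discrepancy of $c\in\CC_p$ is the function $\ff_c:\PP(X)\times\PP(X)\to[0,+\infty]$ given by
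\[
\ff_c^2\mn:=\sum_{k\ge1}c(1/\xi_k)^2\,|\hat\mu_k-\hat\nu_k|^2.
\]
When $c(r)=r^s$, we write $\ff_s$.
\end{definition}

Thus $\ff_s$ is the homogeneous Sobolev norm of order $-s$ of $\mu-\nu$. The discrepancy of \cite{acgz} is a discretisation of $\ff_1$ on the circle.
From now on, we set
\[
K_p:=(1000\,p)^p.
\]
We have not tried to optimise the number $1000$.

\begin{theorem}
\label{thm:main}
Let $(X,\dd,m)$ be any space, let $p\ge1$, and let $\mu,\nu\in\PP(X)$.

\emph{(i)} There exists $\gamma\in\Pi\mn$ such that, for every $c\in\CC_p$,
\begin{equation}
\label{eq:main1}
\int c(\dd)\,d\gamma\le K_p\,\ff_c\mn.
\end{equation}

\emph{(ii)} If $\nu\ge a\,m$ for some $a>0$, there exists $\gamma\in\Pi\mn$ such that, for every $c\in\CC_p$,
\begin{equation}
\label{eq:main2}
\int c(\dd)^2\,d\gamma\le \frac{K_p^2}{a}\,\ff_c^2\mn.
\end{equation}
\end{theorem}

Taking $p=s$ and $c(r)=r^s$, we get the following.

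\begin{corollary}
\label{cor:W}
On any space, for all $s\ge1$ and $\mu,\nu\in\PP(X)$,
\begin{align}
W_s\mn&\le1000\,s\;\ff_s\mn^{1/s},\label{eq:W1}\\
W_{2s}(\mu,m)&\le1000\,s\;\ff_s(\mu,m)^{1/s}.\label{eq:W2}
\end{align}
\end{corollary}

For $s=1$, these are, up to the constant, the duality bound and Peyre's inequality.

\begin{example}
The number $\ff_s(\mu,m)$ is the worst error of the quadrature rule $\mu$ over the functions with $\|L^{s/2}f\|\le1$.
On the sphere of dimension $d$, the equal-weight rules with $n$ nodes and error $O(n^{-s/d})$ are the QMC designs of \cite{bssw}.
By \eqref{eq:W2}, each of them is within $O(n^{-1/d})$ of $m$ in $W_{2s}$. This is the best order that a measure with $n$ atoms can reach.
\end{example}

\subsection{Analytical properties}

We fix $p\ge1$. We assume that $\mu$ and $\nu$ are obtained from two probability measures by running the heat flow for a positive time. Let $h_0$ be the density of $\mu-\nu$, and set
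\[
h_t:=e^{-tL}h_0,\qquad u_t:=\int_t^\infty h_{t'}\,dt',\qquad r:=9\sqrt{pt}.
\]
Then $Lu_t=h_t=-\partial_tu_t$.
In this subsection, $r$ always stands for this function of $t$.
We write $z^\pm:=\max\{\pm z,0\}$ and $[z]:=\min\{z^+,1\}$.

Given a $1$-Lipschitz function $\rho:X\to(0,\infty)$, which plays the role of a local length scale, we define four functions on $X$:
\begin{align*}
U&:=\frac p2\int_{\{r<\rho\}}\Big(\frac{4r}{\rho}\Big)^{2p}h_t^2\,\frac{dt}{t},\\
V_1&:=\int_{\{\rho/4\le r\le2\rho\}}|\nabla h_t|\,dt,\qquad
V_2:=\min_{\rho\le r\le2\rho}|\nabla u_t|,\\
H&:=U+9\,(V_1^2+V_2^2)/\rho^2.
\end{align*}

The first lemma is an approximate form of the marriage condition of Hall and Strassen \cite{strassen}.
The excess of mass in a set is paid for by the deficit in a collar around it, up to an error that is supported in the collar.
The proof follows the heat flow with a test function that reacts to $h_t$.
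The weight $\kappa$ in it is modelled on those of the Davies--Gaffney estimate and of the integral maximum principle \cite{davies,grig}.

\begin{lemma}
\label{lem:hall}
Let $\sigma:X\to\RR$ be $2$-Lipschitz and let $Z:=\{|\sigma|<\rho\}$. Let $\theta>0$ be a Lipschitz function with $|\nabla\theta|\le p\,\theta/\rho$. Then
\[
\int_{\{\sigma\ge\rho\}}h_0\,dm\le\int_Z\Big(h_0^-+\theta+\frac H\theta\Big)dm.
\]
\end{lemma}

\begin{proof}
Let $\delta:=\rho-|\sigma|$, which is $3$-Lipschitz, and set
\[
\chi:=\Big[\frac12+\frac\sigma\rho\Big],\qquad
\kappa:=\frac1\theta\Big(\frac{4(\delta-r)^+}{\rho}\Big)^{2p}.
\]
The function $\kappa(t,x)$ is non-increasing in $t$. It vanishes if $x\notin Z$ or if $r\ge\rho(x)$.
Where $\kappa>0$, we define
\[
\Phi(t,x):=\min_{0\le b\le1}\Big\{b\,h_t+\frac{(b-\chi)^2}{2\kappa}\Big\},
\]
and elsewhere we set $\Phi:=\chi h_t$. The minimum is attained at
\[
\beta:=[\chi-\kappa h_t].
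\]
This formula defines a Lipschitz function on all of $X$, for each $t$.

On $Z$ we have $\Phi(0,\cdot)\ge-h_0^-$. Outside $Z$, the function $\chi$ is the indicator of $\{\sigma\ge\rho\}$. Hence
\begin{equation}
\label{eq:start}
\int_{\{\sigma\ge\rho\}}h_0\,dm-\int_Zh_0^-\,dm\le\int\Phi(0,\cdot)\,dm.
\end{equation}

The derivative of $\Phi$ with respect to $h_t$ is $\beta$. Its derivative with respect to $\kappa$ is $-(\beta-\chi)^2/(2\kappa^2)$, which is bounded by $h_t^2/2$ in absolute value, and $\Phi\to\chi h_t$ as $\kappa\to0$.
Therefore $\Phi$ is absolutely continuous in $t$. It tends to $0$ as $t\to\infty$.
Since $\partial_th_t=-Lh_t$, an integration by parts gives
\begin{equation}
\label{eq:I}
\begin{gathered}
\int\Phi(0,\cdot)\,dm=\int_X\int_0^\infty I\,dt\,dm,\\
I:=\nabla\beta\cdot\nabla h_t+\frac{(\beta-\chi)^2}{2\kappa^2}\,\partial_t\kappa,
\end{gathered}
\end{equation}
where the last term is $0$ if $\kappa=0$. All the integrals converge absolutely by Remark \ref{rmk:facts}.

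Up to a null set, there are three cases.
If $\kappa=0$, then $\beta=\chi$ and $I=\nabla\chi\cdot\nabla h_t$.
If $\kappa>0$ and $\beta\in\{0,1\}$, then $\nabla\beta=0$ and $I\le0$.
If $\kappa>0$ and $0<\beta<1$, then $\beta=\chi-\kappa h_t$, and
\begin{align*}
I&=(\nabla\chi-\kappa\nabla h_t-h_t\nabla\kappa)\cdot\nabla h_t+\frac{h_t^2}{2}\partial_t\kappa\\
&\le\nabla\chi\cdot\nabla h_t-\frac\kappa2|\nabla h_t|^2+\frac{h_t^2}{2}\Big(\frac{|\nabla\kappa|^2}{\kappa}+\partial_t\kappa\Big).
\end{align*}
Where $\kappa>0$, we have $0<\delta-r\le\rho$, and so
\begin{gather*}
\frac{|\nabla\kappa|}{\kappa}\le\frac p\rho+\frac{2p}\rho+\frac{6p}{\delta-r}\le\frac{9p}{\delta-r},\\
\frac{\partial_t\kappa}{\kappa}=-\frac{81p^2}{r(\delta-r)}.
\end{gather*}
Thus $|\nabla\kappa|^2/\kappa+\partial_t\kappa$ is non-positive if $\delta-r\ge r$. Otherwise, since $2p\ge2$, it is at most
\[
\frac{81p^2\kappa}{(\delta-r)^2}\le\frac{81p^2}{\theta r^2}\Big(\frac{4r}\rho\Big)^{2p}=\frac{p}{\theta t}\Big(\frac{4r}\rho\Big)^{2p}.
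\]
In the third case, we therefore have
\begin{equation}
\label{eq:third}
I\le\nabla\chi\cdot\nabla h_t-\frac\kappa2|\nabla h_t|^2+I_0,
\end{equation}
where
\[
I_0:=\frac{p\,h_t^2}{2\theta t}\Big(\frac{4r}\rho\Big)^{2p}\mathbf 1_{\{r<\rho\}},\qquad\int_0^\infty I_0\,dt=\frac U\theta.
\]

We now integrate in time at a fixed point $x$.
Where $|\sigma|\ge\rho/2$, we have $\nabla\chi=0$ almost everywhere. There, $I=0$ outside $Z$ and $I\le I_0$ in $Z$.

Let us assume that $|\sigma(x)|<\rho(x)/2$. Then $|\nabla\chi|\le3/\rho$ and $\delta>\rho/2$.
Let $t_0=\rho^2/(1296p)$ be the time at which $r=\rho/4$, and let $t_1$ be a time that attains the minimum in $V_2(x)$.
For $t\le t_0$, we have $\kappa\ge1/\theta$, so that \eqref{eq:third} gives $I\le I_0+9\theta/(2\rho^2)$. This also holds in the second case.
For $t_0<t\le t_1$, all three cases give $I\le I_0+3|\nabla h_t|/\rho$.
For $t>t_1$, we have $\kappa=0$, so that $\int_{t_1}^\infty I\,dt=\nabla\chi\cdot\nabla u_{t_1}$.
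Adding the three parts and using Young's inequality, we find
\[
\int_0^\infty I\,dt\le\frac U\theta+\frac\theta2+\frac3\rho(V_1+V_2)\le\theta+\frac H\theta.
\]
The claim follows from \eqref{eq:start} and \eqref{eq:I}.
\end{proof}

The function $H$ does not depend on $\sigma$. The second lemma bounds it uniformly in $\rho$.

\begin{lemma}
\label{lem:energy}
For every $c\in\CC_p$,
\[
\int c(\rho)^2H\,dm\le(54p)^{2p}\,\ff_c^2\mn.
\]
\end{lemma}

\begin{proof}
Let us set
\[
Q:=\int_0^\infty c(r)^2\Big(\frac{\|h_t\|^2}{t}+\|\nabla h_t\|^2\Big)dt.
\]
We expand in eigenfunctions, and we put $y=t\xi_k^2$ in the $k$-th term.
By \eqref{eq:growth}, we have $c(r)^2\le(81p)^p(y+y^p)\,c(1/\xi_k)^2$.
Since $(1+y)e^{-2y}\le e^{-y}$, we obtain
\begin{equation}
\label{eq:Q}
Q\le(81p)^p\,\ff_c^2\int_0^\infty(1+y^{p-1})e^{-y}dy\le2(9p)^{2p}\,\ff_c^2.
\end{equation}

If $r<\rho$, then $c(\rho)(r/\rho)^p\le c(r)$. Hence
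\begin{equation}
\label{eq:U}
\int c(\rho)^2U\,dm\le\frac p2\,16^pQ.
\end{equation}
If $r\ge\rho/4$, then $c(\rho)\le4^pc(r)$. The time interval in $V_1$ has length at most $4\rho^2/81$, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:V1}
9\int\frac{c(\rho)^2}{\rho^2}V_1^2\,dm\le\frac49\,16^pQ.
\end{equation}

To bound $V_2$, let $\zeta:=[(4-r^2/\rho^2)/3]$.
Where $\rho<r<2\rho$, we have $\partial_t\zeta=-27p/\rho^2$ and $|\nabla\zeta|\le8/(3\rho)$. Both vanish almost everywhere else. In particular, $|\nabla\zeta|^2\le\frac12|\partial_t\zeta|$.
Testing the equation $Lu_t=h_t$ against $\zeta h_t$, we get
\begin{align*}
&\frac{d}{dt}\int\zeta|\nabla u_t|^2dm\\
&\quad=\int\big(\partial_t\zeta\,|\nabla u_t|^2-2\zeta h_t^2+2h_t\nabla\zeta\cdot\nabla u_t\big)dm\\
&\quad\le-\frac12\int|\partial_t\zeta|\,|\nabla u_t|^2dm+\|h_t\|^2.
\end{align*}
Since $\|\nabla u_T\|^2=2\int_T^\infty\|h_t\|^2dt$, for every $T\ge0$ we have
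\[
\int_T^\infty\!\!\int|\partial_t\zeta|\,|\nabla u_t|^2dm\,dt\le6\int_T^\infty\|h_t\|^2dt.
\]
The function $c(r)^2/r^2$ is non-negative and non-decreasing in $t$, so it is a positive mixture of indicators of half-lines $[T,\infty)$. Therefore
\[
\int_0^\infty\frac{c(r)^2}{r^2}\int|\partial_t\zeta|\,|\nabla u_t|^2dm\,dt\le\frac{6}{81p}\,Q.
\]
For fixed $x$, the measure $|\partial_t\zeta|\,dt$ is a probability on $\{\rho\le r\le2\rho\}$. Hence
\begin{equation}
\label{eq:V2}
9\int\frac{c(\rho)^2}{\rho^2}V_2^2\,dm\le\frac23\,Q.
\end{equation}

The bounds \eqref{eq:U}, \eqref{eq:V1}, and \eqref{eq:V2} add up to at most $p\,16^pQ$. We conclude by \eqref{eq:Q} and the inequality $2p\le(3/2)^{2p}$.
\end{proof}

\subsection{From level sets to couplings}

We apply Lemma \ref{lem:hall} to all the level sets of a pair of Kantorovich potentials.
The key observation is that one length scale $\rho$ serves all the levels.

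\begin{proof}[Proof of Theorem \ref{thm:main}]
We first fix $c\in\CC_p$, and we let $\omega$ be either $c$ or $c^2$.
We may assume that $0<\ff_c\mn<\infty$.

\emph{Step 1: the length scale.}
Let $\phi,\psi$ be as in \eqref{eq:dual}, with strict inequality. For $\ell\in\RR$, we set
\[
A_\ell:=\{\phi\ge\ell\},\qquad B_\ell:=\{\psi\le\ell\}.
\]
These compact sets are both non-empty exactly when $\ell$ lies in $J:=[\min\psi,\max\phi]$.
For the other values of $\ell$, we have $\mu(A_\ell)\le\nu(X\setminus B_\ell)$.
By the layer-cake formula,
\begin{equation}
\label{eq:layer}
\int\phi\,d\mu-\int\psi\,d\nu\le\int_J\big(\mu(A_\ell)-\nu(X\setminus B_\ell)\big)d\ell.
\end{equation}
We may thus assume that $J$ is not empty. Let us define
\begin{gather*}
\rho(x):=\inf_{\ell\in J}\max\{\dd(x,A_\ell),\dd(x,B_\ell)\},\\
\sigma_\ell(x):=\dd(x,B_\ell)-\dd(x,A_\ell),\qquad Z_\ell:=\{|\sigma_\ell|<\rho\}.
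\end{gather*}
The function $\rho$ is $1$-Lipschitz, and $\sigma_\ell$ is $2$-Lipschitz.
Moreover, $\rho>0$, because every $A_\ell\times B_\ell$ lies in the compact set $\{(y,z):\phi(y)\ge\psi(z)\}$, which misses the diagonal.
By the definition of $\rho$,
\begin{equation}
\label{eq:incl}
A_\ell\subset\{\sigma_\ell\ge\rho\},\qquad B_\ell\subset\{\sigma_\ell\le-\rho\}.
\end{equation}

Since $\dd(x,A_\ell)$ is non-decreasing in $\ell$ and $\dd(x,B_\ell)$ is non-increasing, for every $\ell\in J$ we have
\[
\min\{\dd(x,A_\ell),\dd(x,B_\ell)\}\le\rho(x).
\]
Hence, if $x\in Z_\ell$, both distances are less than $2\rho(x)$.
Now let $x\in Z_\ell\cap Z_{\ell'}$. We can pick $y\in A_\ell$ and $z\in B_{\ell'}$ within $2\rho(x)$ of $x$, and then
\[
\ell-\ell'\le\phi(y)-\psi(z)\le\omega(4\rho(x)).
\]
This proves that
\begin{equation}
\label{eq:overlap}
\int_J\mathbf 1_{Z_\ell}(x)\,d\ell\le\omega(4\rho(x)).
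\end{equation}

\emph{Step 2: a common lower bound.}
Let us assume that $\mu,\nu\ge a\,m$, with $a\ge0$.
Running the heat flow for a short time preserves this bound, does not increase $\ff_c$, and changes $\TT_\omega$ as little as we wish. We may thus use Lemmas \ref{lem:hall} and \ref{lem:energy}.

The density of $\nu$ is at least $h_0^-+a$. By \eqref{eq:incl} and Lemma \ref{lem:hall},
\begin{align*}
\mu(A_\ell)-\nu(X\setminus B_\ell)&\le\int_{\{\sigma_\ell\ge\rho\}}h_0\,dm-\nu(Z_\ell)\\
&\le\int_{Z_\ell}\Big(\theta-a+\frac H\theta\Big)dm.
\end{align*}
If $\theta\ge a$, then \eqref{eq:layer} and \eqref{eq:overlap} give
\begin{equation}
\label{eq:master}
\int\phi\,d\mu-\int\psi\,d\nu\le\int\omega(4\rho)\Big(\theta-a+\frac H\theta\Big)dm.
\end{equation}

Let $\eta:=(54p)^p\,\ff_c\mn$.
For $\omega=c$, we take $a=0$ and $\theta=\eta/c(\rho)$, which satisfies $|\nabla\theta|\le p\,\theta/\rho$.
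By Lemma \ref{lem:energy}, the right-hand side of \eqref{eq:master} is at most $2\cdot4^p\eta$. Hence, for all $\mu$ and $\nu$,
\begin{equation}
\label{eq:one}
\TT_c\mn\le(432p)^p\,\ff_c\mn.
\end{equation}
For $\omega=c^2$ and $a>0$, we take $\theta=a$. The right-hand side is then at most $16^p\eta^2/a$, and so
\begin{equation}
\label{eq:both}
\TT_{c^2}\mn\le(216p)^{2p}\,\ff_c^2\mn/a.
\end{equation}

\emph{Step 3: a lower bound on $\nu$ only.}
Let $\nu\ge a\,m$, and set $\mu_i:=\mu+4^{-pi}(\nu-\mu)$, so that $\mu_0=\nu$ and $\mu_i\to\mu$.
Both $\mu_i$ and $\mu_{i+1}$ are at least $4^{-p(i+1)}a\,m$, and $\ff_c(\mu_i,\mu_{i+1})\le4^{-pi}\ff_c\mn$. By \eqref{eq:both},
\[
\TT_{c^2}(\mu_i,\mu_{i+1})^{\frac1{2p}}\le2^{1-i}\cdot216p\,\big(\ff_c^2\mn/a\big)^{\frac1{2p}}.
\]
By \eqref{eq:growth}, the function $c^{1/p}$ is subadditive. Thus $c(\dd)^{1/p}$ is a metric, and $\TT_{c^2}^{1/(2p)}$ is its Wasserstein distance of order $2p$.
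Summing over $i\ge0$ with the triangle inequality, we find
\begin{equation}
\label{eq:two}
\TT_{c^2}\mn\le(864p)^{2p}\,\ff_c^2\mn/a.
\end{equation}

\emph{Step 4: one coupling for all the costs.}
Since $\Pi\mn$ is weakly compact, it is enough to satisfy \eqref{eq:main1} for finitely many costs $c_1,\dots,c_n$, all with finite discrepancy.
The vectors $(\int c_j(\dd)\,d\gamma)_j$ form a compact convex subset of $\RR^n$.
If it missed the set $\{z:z_j\le K_p\ff_{c_j}\text{ for all }j\}$, a separating hyperplane would give $\alpha_j\ge0$, not all zero, such that $c:=\sum_j\alpha_jc_j$ satisfies
\[
\TT_c>K_p\sum_j\alpha_j\ff_{c_j}\ge K_p\,\ff_c.
\]
This contradicts \eqref{eq:one}, and (i) is proved.
The same argument with $c^2:=\sum_j\alpha_jc_j^2$ and \eqref{eq:two} proves (ii).
\end{proof}

\subsection{Discrete measures}
\label{sec:discrete}

Let $G$ be a finite connected simple graph with at least one edge, endowed with the graph distance.
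We give its edges positive weights $w_{xy}=w_{yx}$, with $\sum_{x,y}w_{xy}=1$, and we set
\[
m_G(x):=\sum_yw_{xy},\qquad P(x,y):=\frac{w_{xy}}{m_G(x)}.
\]
Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $\mathrm{Id}-P$.
We define $\ff_c^G$ and $\ff_s^G$ as in Definition \ref{def:F}, using an orthonormal basis of eigenvectors in $\ell^2(m_G)$ and the frequencies $\sqrt{2\lambda_k}$.

\begin{theorem}
\label{thm:graph}
Part (i) of Theorem \ref{thm:main} holds on $G$, with $\ff_c^G$ in place of $\ff_c$. Moreover, for all $s\ge1$ and all probability measures $\mu,\nu$ on the vertices,
\begin{align*}
W_s\mn&\le1000\,s\;\ff_s^G\mn^{1/s},\\
W_{2s}(\mu,m_G)&\le1+1000\,s\;\ff_s^G(\mu,m_G)^{1/s}.
\end{align*}
\end{theorem}

We defer the proof to Appendix \ref{app:graph}.

Let us return to the grid $I_N:=\{0,\frac1N,\dots,\frac{N-1}N\}$ of \cite{acgz}, with $N\ge4$ even.
We endow $I_N^d$ with the $\ell^1$ distance modulo $1$, which dominates the Euclidean distance modulo $1$.
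We index the Discrete Fourier Transform by $k\in\{-\frac N2+1,\dots,\frac N2\}^d$.

\begin{corollary}
\label{cor:grid}
For all $N$, $d$, $s\ge1$, and $\mu,\nu\in\PP(I_N^d)$,
\[
W_s\mn\le250\,s\sqrt d\,\bigg(\sum_{k\ne0}\frac{|\hat\mu_k-\hat\nu_k|^2}{|k|^{2s}}\bigg)^{\frac1{2s}}.
\]
\end{corollary}

\begin{proof}
We join nearest neighbours with equal weights. The graph distance is $N$ times the $\ell^1$ distance, and
\[
2\lambda_k=\frac4d\sum_{i=1}^d\sin^2\frac{\pi k_i}{N}\ge\frac{16|k|^2}{dN^2}.
\]
The claim follows from Theorem \ref{thm:graph}.
\end{proof}

The right-hand side is computed with one Fast Fourier Transform, and the constant does not depend on $N$.

\subsection{Statistical interpretation}

The mean of $\ff_c^2$ depends only on the second-order statistics of a random measure.
Part (ii) of Theorem \ref{thm:main} thus turns covariances into high moments of the transport distance.

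Let $M$ be a stationary random measure on $\RR^d$, for instance a point process. We assume that $\EE M=\Leb$ and that $\EE M(B)^2<\infty$ for bounded $B$.
Its spectral measure, or structure factor, is the symmetric measure $S$ such that
\[
\mathrm{Var}\Big(\int f\,dM\Big)=\int|\hat f(k)|^2\,dS(k),\qquad f\in C_c^\infty(\RR^d),
\]
where $\hat f(k):=\int f(x)e^{-ik\cdot x}dx$. The measure $S$ is uniformly bounded on unit balls \cite[Chapter 8]{dvj}.

As in \cite{lry}, an \emph{invariant coupling} is a random measure $\Gamma$ on $\RR^d\times\RR^d$ whose law is invariant under joint translations and whose marginals have the law of $(M,\Leb)$.
The law of its \emph{typical distance} $D$ is given by
\[
\mathbb P(D>R):=\EE\,\Gamma\{(x,y):y\in[0,1]^d,\ |x-y|>R\}.
\]

\begin{theorem}
\label{thm:random}
Let $p\ge1$, and let $\min\{|k|^{-2},|k|^{-2p}\}$ be $S$-integrable. Then there exists an invariant coupling such that, for every $R>0$,
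\[
\mathbb P(D>R)\le K_p^2\int\min\Big\{\frac1{(R|k|)^2},\frac1{(R|k|)^{2p}}\Big\}\,dS(k).
\]
\end{theorem}

We defer the proof to Appendix \ref{app:random}.

\begin{corollary}
\label{cor:tail}
Let $\tau>2$, and assume that
\begin{equation}
\label{eq:tau}
S\{|k|\le\varepsilon\}=O(\varepsilon^\tau)\qquad\text{as }\varepsilon\to0.
\end{equation}
Then some invariant coupling satisfies $\mathbb P(D>R)=O(R^{-\tau})$.
\end{corollary}

\begin{proof}
We take $2p>\max\{\tau,d\}$ and $R\ge1$.
For $j\in\ZZ$, the part of the unit ball where $2^{j-1}<R|k|\le2^j$ contributes $O(R^{-\tau}2^{j\tau}\min\{2^{-2j},2^{-2pj}\})$ to the integral. This is summable in $j$.
The complement of the unit ball contributes $O(R^{-2p})$.
\end{proof}

If $S$ has a bounded density, as it does for every point process with integrable reduced pair correlation, then \eqref{eq:tau} holds with $\tau=d$.
Condition \eqref{eq:tau} with $\tau=d+\alpha$ is the definition of hyperuniformity with index $\alpha$ \cite{lr}.
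No mixing and no moments of $M$ beyond the second are required.

\section{Tight Bounds}
\label{sec:tight}

In this section, we first characterise the Fourier weights that control a given cost on the torus. We then show that the orders, the growth of the constants, and the tail exponent cannot be improved.

\subsection{Lower tight bound}

On $\mathbb T^d:=(\RR/2\pi\ZZ)^d$, with the uniform measure $m$, we use the eigenfunctions $e^{ik\cdot x}$, of frequency $|k|$.
For arbitrary positive weights $b_k=b_{-k}$, let
\[
\ff^{(b)}\mn^2:=\sum_{k\in\ZZ^d\setminus\{0\}}b_k\,|\hat\mu_k-\hat\nu_k|^2.
\]
Given $c\in\CC_p$, the lower tight bounds for $\ff^{(b)}$ in terms of the two transport costs are
\[
C_L:=\inf_{\mu\ne\nu}\frac{\ff^{(b)}\mn}{\TT_c\mn},\qquad
C_L':=\inf_{\mu\ne m}\frac{\ff^{(b)}(\mu,m)}{\TT_{c^2}(\mu,m)^{1/2}}.
\]

\begin{theorem}
\label{thm:tight}
Let $\Lambda:=\inf_{k\ne0}\sqrt{b_k}/c(1/|k|)$. In every dimension, both $C_L$ and $C_L'$ lie between $\Lambda/K_p$ and $4^p\Lambda$.
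\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:main}, since $\ff^{(b)}\ge\Lambda\,\ff_c$.

For the upper bounds, let $\mu:=(1+\cos k\cdot x)\,m$ and $r_0:=1/(4|k|)$. Then $\ff^{(b)}(\mu,m)\le\sqrt{b_k}$.
The $1$-Lipschitz function $\cos(k\cdot x)/|k|$ shows that $W_1(\mu,m)\ge2r_0$.
By \eqref{eq:growth}, we have $c(r)\ge c(r_0)(r/r_0-1)$ for all $r\ge0$. Therefore
\[
\TT_{c^2}(\mu,m)^{1/2}\ge\TT_c(\mu,m)\ge c(r_0)\ge4^{-p}c(1/|k|).
\]
We conclude by taking the infimum over $k$.
\end{proof}

Thus a Fourier Discrepancy controls the transport cost if and only if it does so on pure waves. Up to a constant, $\ff_c$ is the smallest one with this property.

\subsection{Orders and constants}

\begin{proposition}
Let $s\ge1$. On $\mathbb T^d$, inequality \eqref{eq:W1} fails for every constant if $W_s$ is replaced by $W_q$ with $q>s$. The same happens to \eqref{eq:W2} if $W_{2s}$ is replaced by $W_q$ with $q>2s$.
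\end{proposition}

\begin{proof}
Taking the product with a uniform measure preserves $\ff_s$ and does not decrease $W_q$, so we may assume that $d=1$.
For $\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_\pi$ and $\nu=\delta_0$, we have $W_q=\pi\varepsilon^{1/q}$ and $\ff_s^{1/s}=O(\varepsilon^{1/s})$. This proves the first claim.

Let $g\ne0$ be a derivative of order larger than $s$ of a function in $C_c^\infty(-1,1)$, with $|g|\le1$. Let $\mu:=(1+g(x/\varepsilon))\,m$.
Since $\hat\mu_k=\varepsilon\hat g(\varepsilon k)/(2\pi)$ for $k\ne0$, we have $\ff_s(\mu,m)^{1/s}=O(\varepsilon^{1+1/(2s)})$.
The function $g(x/\varepsilon)$ is $O(1/\varepsilon)$-Lipschitz, and its support has mass $O(\varepsilon)$ for both measures. H\"older's inequality gives
\[
\frac{\varepsilon}{2\pi}\int g^2dx=\int g(x/\varepsilon)\,d(\mu-m)\le\frac C\varepsilon\,W_q\,\varepsilon^{1-1/q}.
\]
Hence $W_q(\mu,m)$ is at least of order $\varepsilon^{1+1/q}$, which proves the second claim.
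\end{proof}

\begin{proposition}
The factor $s$ cannot be replaced by $o(s)$ in any inequality of Corollary \ref{cor:W} or Theorem \ref{thm:graph}. The factor $\sqrt d$ cannot be replaced by $o(\sqrt d)$ in Corollary \ref{cor:grid}.
\end{proposition}

\begin{proof}
There exist $3$-regular graphs with an arbitrarily large number $n$ of vertices and with $\lambda_1\ge\lambda_*>0$ for equal weights \cite{hlw}.
For a vertex $x$, we have $\ff_s^G(\delta_x,m_G)^2\le n(2\lambda_*)^{-s}$. Thus $(\ff_s^G)^{1/s}$ stays bounded for $s=\log n$.
Since balls grow at most exponentially, $W_1(\delta_x,m_G)$ is at least of order $\log n=s$.
This proves the claim for Theorem \ref{thm:graph}. It also proves it for Corollary \ref{cor:W}, because the reduction in Appendix \ref{app:graph} preserves the constants.

On $I_N^d$, let $\mu$ and $\nu$ be uniform on the two colours of the checkerboard.
Then $W_s\mn=1/N$, while the $2s$-th root of the sum in Corollary \ref{cor:grid} equals $2^{1+1/s}/(N\sqrt d)$.
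\end{proof}

\begin{proposition}
For all $d\ge1$ and $\tau>2$, there exist a stationary point process satisfying \eqref{eq:tau} and a constant $C>0$ such that $\mathbb P(D>R)\ge R^{-\tau}/C$ for every invariant coupling and every $R\ge1$.
\end{proposition}

\begin{proof}
Let $T$ be a random positive integer, with $\mathbb P(T=n)$ proportional to $n^{-\tau-1}$.
Let $M$ give mass $T$ to each point of a uniformly shifted copy of $T\ZZ\times\ZZ^{d-1}$.
Given $T$, the mean of $M$ is $\Leb$. By Poisson summation, its spectral measure is the counting measure of $2\pi(T^{-1}\ZZ\times\ZZ^{d-1})\setminus\{0\}$. Hence, for $\varepsilon<2\pi$,
\[
S\{|k|\le\varepsilon\}=2\,\EE\lfloor\varepsilon T/(2\pi)\rfloor=O(\varepsilon^\tau).
\]
If $T>4R$, at least half of the space is farther than $R$ from the support of $M$. Therefore $\mathbb P(D>R)\ge\frac12\mathbb P(T>4R)$.
\end{proof}

For $d\ge2$, the lattice $T\ZZ\times T^{-1}\ZZ\times\ZZ^{d-2}$ gives in the same way an example without multiple points.
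The restriction $\tau>2$ in Corollary \ref{cor:tail} is also necessary. The planar Poisson process satisfies \eqref{eq:tau} with $\tau=2$, but all its invariant couplings have $\EE D=\infty$ (see \cite{hp}).

\appendices

\section{Proof of Theorem \ref{thm:graph}}
\label{app:graph}

\begin{proof}
We replace each edge $\{x,y\}$ by an interval of length $1$ and mass $2w_{xy}$.
This gives a space $(X,\dd,m)$ that contains $G$ isometrically.
We claim that $\ff_c\le\ff_c^G$ for measures on the vertices.

We use the classical relation between the two spectra \cite{below}.
At distance $t$ from $x$ on the edge $\{x,y\}$, the eigenfunction $e_k$, $k\ge1$, equals
\[
e_k^{xy}(t)=e_k(x)\cos\xi_kt+b_{xy}\sin\xi_kt.
\]
The Kirchhoff condition at $x$ reads $\sum_yP(x,y)b_{xy}=0$. Hence
\begin{equation}
\label{eq:mean}
\sum_yP(x,y)\,e_k^{xy}(t)=e_k(x)\cos\xi_kt.
\end{equation}
With $t=1$, we see that the restriction of $e_k$ to the vertices is either zero or an eigenvector of $\mathrm{Id}-P$, with eigenvalue $1-\cos\xi_k\le\xi_k^2/2$.

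We regard the discrepancies as functions of $\Delta:=\mu-\nu$. We write $\Delta=\sum_\lambda\Delta_\lambda$, where $\lambda$ runs over the distinct positive eigenvalues and $\Delta_\lambda/m_G$ lies in the eigenspace of $\lambda$.
Then $\int e_k\,d\Delta_\lambda$ vanishes unless $1-\cos\xi_k=\lambda$, and in that case $\xi_k\ge\sqrt{2\lambda}$.
Since $\xi\,c(1/\xi)$ is non-increasing in $\xi$,
\[
\ff_c^2(\Delta)=\sum_\lambda\ff_c^2(\Delta_\lambda)\le\sum_\lambda2\lambda\,c\big(1/\sqrt{2\lambda}\big)^2\,\ff_1^2(\Delta_\lambda).
\]
The norms $\ff_1$ and $\ff_1^G$ are dual to the square roots of the first and of the last expression in
\[
\int|\nabla f|^2dm\ge\sum_{x,y}w_{xy}|f(x)-f(y)|^2=2\langle f,(\mathrm{Id}-P)f\rangle.
\]
Hence $\ff_1(\Delta_\lambda)\le\ff_1^G(\Delta_\lambda)$, and the claim follows.
Theorem \ref{thm:main}(i) on $X$ now gives the first statement and the bound on $W_s$.

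For the last bound, we spread the mass of each vertex over the adjacent half-edges, in proportion to $m$.
This moves mass by at most $1/2$, and it sends $m_G$ to $m$.
By \eqref{eq:mean}, it multiplies the $k$-th Fourier coefficient by $2\int_0^{1/2}\cos\xi_kt\,dt$, so it does not increase $\ff_s$.
We conclude by \eqref{eq:W2} and the triangle inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:random}}
\label{app:random}

\begin{proof}
As in \cite{lry}, we work on large tori and pass to the limit. We use a smooth window, in order to keep the low frequencies small.
Notice that the hypothesis implies $S(\{0\})=0$.

Let $g\in C_c^\infty((0,1)^d)$ with $0\le g\le1$. We set $g_n:=g(\cdot/n)$ and $Y:=n^{-d}\int g_n\,d(M-\Leb)$.
On $\RR^d/n\ZZ^d$, identified with $[0,n)^d$, the measures
\begin{align*}
\mu&:=g_nM+(1-g_n+Y^-)\,\Leb,\\
\nu&:=(1+Y^+)\,\Leb
\end{align*}
have the same mass, which is at least $n^d$.
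We normalise them and apply Theorem \ref{thm:main}(ii) with $a=1$. We obtain a coupling $\gamma$ of $\mu$ and $\nu$ such that, for all $c\in\CC_p$,
\begin{multline*}
\int c(\dd)^2d\gamma\le\frac{K_p^2}{n^d}\sum_{j\in\ZZ^d\setminus\{0\}}c\Big(\frac{n}{2\pi|j|}\Big)^2\\
\times\Big|\int g_n\,e^{-2\pi ij\cdot x/n}\,d(M-\Leb)\Big|^2.
\end{multline*}
We need this only for the costs $c_R$ of \eqref{eq:cR} with $R$ rational.
These are countably many Borel conditions, so $\gamma$ can be chosen as a universally measurable function of $M$ by the Jankov--von Neumann theorem \cite[Theorem 18.1]{kechris}.

Let $v_j:=nk+2\pi j$. The mean of the last squared modulus is $n^{2d}\int|\hat g(v_j)|^2dS(k)$.
Since $n|k|\le2\pi|j|+|v_j|$, condition \eqref{eq:growth} gives
\begin{equation}
\label{eq:vol}
\frac1{n^d}\,\EE\int c_R(\dd)^2d\gamma\le K_p^2\int c_R(1/|k|)^2\,\Theta_n(k)\,dS(k),
\end{equation}
where
\[
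\Theta_n(k):=\sum_{j\ne0}\Big(1+\frac{|v_j|}{2\pi|j|}\Big)^{2p}|\hat g(v_j)|^2.
\]
Since $\hat g$ decays rapidly, $\Theta_n$ is bounded uniformly in $n$ and $k$, and the terms with $|v_j|>\sqrt n$ have a sum that tends to $0$.
For fixed $k\ne0$, the other terms satisfy $|v_j|/|j|\to0$ uniformly.
By Parseval's identity, $\sum_{j\in\ZZ^d}|\hat g(v_j)|^2=\int g^2dx\le1$. Therefore $\limsup_n\Theta_n(k)\le1$.
By dominated convergence, both
\begin{equation}
\label{eq:small}
\int c_1(1/|k|)^2(\Theta_n-1)^+dS\quad\text{and}\quad\EE Y^2
\end{equation}
tend to $0$, the second one being equal to $\int|\hat g(nk)|^2dS(k)$.

For each $i\ge3$, we choose $g$ equal to $1$ on $[\frac1i,1-\frac1i]^d$, and then $n\ge i$ so large that the quantities in \eqref{eq:small} are less than $1/i$.
We lift $\gamma$ to a periodic measure on $\RR^d\times\RR^d$, by joining each pair of points along a shortest segment. We then translate it by an independent uniform vector of $[0,n)^d$.
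The resulting random measure $\Gamma_i$ is invariant in law under joint translations.

On a fixed bounded set, with probability tending to $1$, the first marginal of $\Gamma_i$ equals $Y^-\Leb$ plus a translate of $M$ by a vector independent of $M$. The second marginal equals $(1+Y^+)\Leb$.
Thus the marginals converge in law to $(M,\Leb)$ in the vague topology.
In particular, the sequence $\Gamma_i$ is tight, and a subsequence converges in law to an invariant random measure $\Gamma$.

The left-hand side of \eqref{eq:vol} is the mean integral of $c_R(|x-y|)^2$ with respect to $\Gamma_i$ over $\{y\in[0,1)^d\}$, and also over $\{x\in[0,1)^d\}$.
Since $c_R\le C_R\,c_1$, its upper limit is at most $K_p^2\int c_R(1/|k|)^2dS$.
As $c_1(r)\to\infty$ for $r\to\infty$, the mean mass per unit volume of the pairs with $|x-y|>r$ tends to $0$ uniformly in $i$.
Hence the marginals pass to the limit, and $\Gamma$ is an invariant coupling.
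By Fatou's lemma,
\[
\mathbb P(D>R)\le\EE\,c_R(D)^2\le K_p^2\int c_R(1/|k|)^2\,dS(k)
\]
for every rational $R>0$. By right continuity, the bound on $\mathbb P(D>R)$ extends to every $R>0$.
\end{proof}

\end{document}
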